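\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\rsf}{\mathsf{r}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{\Phi}}
\newcommand{\Rrow}{\Rsf^\star_{{\rm row}(\Asf,\Nsf)}}
\newcommand{\Rlrow}{\Rsf^\star_{{\rm lrow}(\Asf,\Nsf)}}
\newcommand{\Rbar}{\overline{\Rsf}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
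\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Hotplug Coded Caching: The Exact Tradeoff under Linear Row-Wise Placement, and What a Common Row Adds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hotplug caching system has $N$ files and $K$ users with caches of size $M$, of which an unknown set of $A$ will make requests. Tuninetti showed that classical $A$-user schemes with row-wise placement (RWP) carry over to every $K\geq A$ at no cost, and left the optimal RWP load open outside a few regimes. We prove the following.
(i) For linear RWP and arbitrary delivery, we find the exact tradeoff for all $N$ and $A$, on the whole RWP range $AM\leq N$. For $N\leq A$ it is that of G\'omez-Vilardeb\'o (GV).
(ii) For arbitrary, possibly nonlinear, RWP and $2\leq N\leq A$, GV is exactly optimal for $N/2\leq AM\leq N$ and within $2/25$ of a file of optimal elsewhere. This settles the RWP tradeoff for $N=3$ and all $A\geq3$.
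(iii) The transfer to hotplug still works if the caches also depend on one row common to all users. With such a row we beat every linear RWP scheme at one memory size, for all $3\leq N\leq A$.
(iv) Among all schemes with linear placement and delivery, we find the hotplug tradeoff for $N=A\geq3$ and $M\leq N/(N^2-N-1)$, and for $N=A=3$ and every $M$. It does not depend on $K$.
\end{abstract}

\section{Introduction}
In the shared-link model of Maddah-Ali and Niesen~\cite{MAN}, contents cached in advance let one broadcast serve several users. The optimal load under uncoded placement was found in~\cite{WTP,YMA} and is attained by the YMA scheme~\cite{YMA}. For small caches, coded placements do better, as shown by Chen, Fan and Letaief~\cite{CFL}, G\'omez-Vilardeb\'o (GV)~\cite{GV}, and Tian and Chen~\cite{TC}. Matching converses are known in limited regimes~\cite{GV,KRJsmall,Tian18}. For three files and three users, Cao and Xu~\cite{CX} determined the tradeoff of linear schemes with the aid of a computer; it has a corner point at $(\frac35,\frac32)$.

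Ma and Tuninetti~\cite{MT22,MT24} proposed the \emph{hotplug} model, where the server fills $\Ksf$ caches without knowing which $\Asf$ users will be active. They asked whether the optimal load is that of a classical system with $\Asf$ users. Tuninetti~\cite{T26a} approached this question by embedding classical schemes in the hotplug model. Reed--Solomon codes embed every scheme with \emph{row-wise placement} (RWP), in which each cache depends only on that user's own row of the files~\cite{T26a}. Reed--Muller codes embed the YMA and Tian--Chen schemes~\cite{T26b}.

The work closest to ours is~\cite{T26a}. With $\Nsf$ files, $2\leq\Nsf\leq\Asf$, and cache size $\Msf$, its converses show that GV is the best RWP scheme for $\Asf\Msf\leq\frac{\Nsf}{\Nsf-1}$, at $\Asf\Msf=\Nsf$, and for $\Nsf=\Asf=3$. It leaves open the remaining RWP tradeoff, where the gap between the bounds can grow linearly in $\Nsf$. It also asks whether the Cao--Xu point is achievable with offline users.

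\subsection{Main Contributions}
\emph{(1) Linear RWP.} We characterize the optimal load under linear RWP for all $\Nsf$ and $\Asf$, with no restriction on the delivery (Theorem~\ref{thm:lin}). The main idea is that, given the broadcast, the caches and one \emph{virtual cache}, computed on the diagonal of the library, behave like the nodes of an exact-repair regenerating code.

\emph{(2) Arbitrary RWP.} For $2\leq\Nsf\leq\Asf$ and no linearity assumption, we show that GV is RWP optimal on the upper half of the RWP memory range (Theorem~\ref{thm:gen}). This extends~\cite[Theorem~4]{T26a}, which treats $\Nsf=\Asf=3$. On the lower half we reduce the gap to at most $2/25$ of a file, but do not close it for $\Nsf\geq4$.

\emph{(3) A common row.} We extend the Reed--Solomon embedding to caches that also depend on a row shared by all users (Theorem~\ref{thm:embed}). For all $3\leq\Nsf\leq\Asf$ we construct such a scheme that lies strictly below the linear RWP tradeoff (Theorem~\ref{thm:common}). For $\Nsf=\Asf$ it is optimal among all linear hotplug schemes (Theorem~\ref{thm:opt}). For $\Nsf=\Asf=3$ it attains $(\frac35,\frac32)$ for every $\Ksf$, which answers the question in~\cite{T26a} and completes the linear hotplug tradeoff (Corollary~\ref{cor:33}).

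\subsection{Notation}
We write $[n]:=\{1,\ldots,n\}$ and set $\binom ab=0$ for $a<b$. Subscripts select tuples: for example, $W_{>j}:=(W_i:i>j)$ and $F_{<j,k}:=(F_{n,k}:n<j)$. The standard basis vectors are $\ev_i$. Entropies are measured in files.

\section{Problem Setting}
We use the $(\Asf,\Ksf,\Nsf)$ hotplug model of~\cite{MT22,T26a}. The files $F_1,\ldots,F_\Nsf$ are independent and uniform on $\FF_\qsf^{\Bsf}$. Each cache $Z_k$, $k\in[\Ksf]$, is a function of the files with $H(Z_k)\leq\Msf$. For each set of $\Asf$ active users and each choice of their demands $d_k$, both of which are made public, the server broadcasts a function $X$ of the files with $H(X)\leq\Rsf$. Each active user $k$ must recover $F_{d_k}$ from $(X,Z_k)$ without error. Optimal loads are infima over $\qsf$, $\Bsf$ and schemes. The classical model is the case $\Ksf=\Asf$. Throughout, $\rsf:=\min(\Asf,\Nsf)$.

\paragraph*{RWP} In the classical model, cut each file into $\Asf$ rows $F_{n,1},\ldots,F_{n,\Asf}$ of equal length. A placement is RWP if
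\[
Z_k=\phi(F_{1,k},\ldots,F_{\Nsf,k}),\quad k\in[\Asf].
\]
Only $\Msf\leq\Nsf/\Asf$ is relevant. The optimal load is $\Rrow$. If $\phi$ must be $\FF_\qsf$-linear, it is $\Rlrow$. In both cases the delivery is arbitrary. Letting $\phi$ depend on $k$ gains nothing~\cite[Lemma~1]{T26a}; that lemma concatenates copies of a scheme with the users rotated, so it preserves linearity.

\paragraph*{Common-row placement} Each file has one more row $F_{n,0}$, whose length may differ from that of the others, and
\[
Z_k=\phi(F_{1,0},\ldots,F_{\Nsf,0},F_{1,k},\ldots,F_{\Nsf,k}),\quad k\in[\Asf].
\]

\paragraph*{Linear schemes} $\Rsf^\star_{{\rm lin}(\Asf,\Ksf,\Nsf)}$ is the optimal hotplug load when caches and broadcasts are linear in the files. No row structure is imposed.

\section{Known Results}
\label{sec:known}

\subsection{The GV scheme}
For $g\in[\rsf]$ define
\begin{equation}
\Msf_g:=\frac{\Nsf-\rsf}{\Asf}+\frac{\rsf}{\Asf g},\qquad
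\Rsf_g:=\rsf-\frac{\rsf(\rsf+1)}{\Asf(g+1)},
\label{eq:points}
\end{equation}
and let $\Rbar(\Msf)$, $\Msf\in[0,\Nsf/\Asf]$, be the lower convex envelope of these points and $(0,\rsf)$. It is non-increasing.

For $\Nsf\leq\Asf$, $\Rbar$ is the load of the GV scheme~\cite{GV}, which has linear RWP. In that case $\Rbar(\Msf)=\Nsf(1-\Msf)$ on $[0,\frac1\Asf]$, and on $[\Msf_{g+1},\Msf_g]$, $g\in[\Nsf-1]$, it equals the affine function $\ell_g$ given by
\begin{equation}
\tbinom{g+2}{2}\big(\Nsf-\ell_g(\Msf)\big)=\tbinom{g+1}{2}(\Nsf+1)\Msf+\tfrac1\Asf\tbinom{\Nsf+1}{2}.
\label{eq:ell}
\end{equation}

\subsection{RWP and the hotplug model}
Every RWP pair $(\Msf,\Rsf)$ is achievable in the hotplug model for all $\Ksf\geq\Asf$~\cite[Theorem~2]{T26a}. For $2\leq\Nsf\leq\Asf$,~\cite[Corollaries~3 and~4]{T26a} give
\begin{equation}
\Rrow(\Msf)\geq\Nsf-\frac1\Asf\sum_{j\in[\Nsf]}\min(\Asf\Msf,j),
\label{eq:old}
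\end{equation}
which meets $\Rbar$ for $\Asf\Msf\leq\frac{\Nsf}{\Nsf-1}$ and at $\Asf\Msf=\Nsf$. For even $\Nsf$ and $\Asf\Msf=\Nsf/2$, it falls short of $\Rbar$ by $\frac{\Nsf(\Nsf-2)}{24\Asf}$.

\subsection{Converses for $\Nsf=\Asf$}
Any converse for $\Asf$ classical users also holds in the hotplug model. For $\Nsf=\Asf\geq2$, every scheme satisfies $\Rsf\geq\Nsf(1-\Msf)$~\cite{MAN} and $\Rsf\geq\Nsf-\frac1\Nsf-(\Nsf-1)\Msf$~\cite{GV,KRJsmall}. Vijith Kumar, Rai and Jacob~\cite[Theorem~2]{KRJ} proved that
\begin{equation}
\Nsf\Msf+\Nsf(\Nsf-1)\Rsf\geq\Nsf^2-1,
\label{eq:KRJ}
\end{equation}
even if the scheme serves only those demands in which all requests are distinct. Cao and Xu~\cite[Theorem~1]{CX} proved that $\Rsf^\star_{{\rm lin}(3,3,3)}$ is piecewise linear with corner points
\begin{equation}
(0,3),(\tfrac13,2),(\tfrac12,\tfrac53),(\tfrac35,\tfrac32),(1,1),(2,\tfrac13),(3,0).
\label{eq:CX}
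\end{equation}

\subsection{Exact-repair regenerating codes}
Suppose that $n$ nodes of size $\alpha$ have joint entropy $E$, and that each node can be rebuilt from messages of size $\beta$, one from every other node. Then, for $g\in[n-2]$,
\begin{equation}
\tbinom{g+2}{2}E\leq\tbinom{g+1}{2}n\alpha+\tbinom n2\beta.
\label{eq:regen}
\end{equation}
This was proved for $n=4$ in~\cite{Tian433}, for linear codes in~\cite{EMT,PK,Duursma}, and recently for all codes by Tian~\cite{Tian26}, who uses an auxiliary random variable on an enlarged probability space. Determinant codes~\cite{EM} attain it. We need a conditional, one-sided form of~\eqref{eq:regen}, as well as the auxiliary variables themselves. Lemmas~\ref{lem:peel} and~\ref{lem:repair} supply these with full proofs. Our contribution is their application to caching, and we do not claim~\eqref{eq:regen}.

\section{Main Results}
Each theorem is followed by the idea of its proof. Complete proofs are in the Appendix.

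\subsection{Linear RWP}
\begin{thm}[Exact tradeoff of linear RWP]
\label{thm:lin}
For all $\Asf$, $\Nsf$ and $\Msf\in[0,\Nsf/\Asf]$, under linear RWP and arbitrary delivery,
\[
\Rlrow(\Msf)=\Rbar(\Msf).
\]
\end{thm}
{\it Proof Sketch:}
Take $\Nsf\leq\Asf$, write $Z_k=\sum_n\phi_n(F_{n,k})$, and let user $k\in[\Nsf]$ request $F_k$. The virtual cache $Z_\ast:=\sum_n\phi_n(F_{n,n})$ satisfies
\[
Z_k=Z_\ast+\sum_{n\neq k}\phi_n(F_{n,k}-F_{n,n}).
\]
Given $X$, the $n$-th summand is a function of $Z_n$, and its size is at most $1/\Asf$. It thus acts as a repair message from node $n$ to node $k$. This leads to~\eqref{eq:regen} with $n=\Nsf+1$, $\alpha=\Msf$, $\beta=1/\Asf$ and $E\geq\Nsf-\Rsf$, that is, to $\Rsf\geq\ell_g(\Msf)$. For $\Nsf>\Asf$ we first factor out the files that nobody requests; the matching scheme is GV with coefficients taken from a determinant code.
\hfill$\square$

\begin{rem}
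For $\Nsf\geq\Asf$, the point $(\Msf_g,\Rsf_g)$ is on or above the chord from $(0,\Asf)$ to $(\Msf_1,\Rsf_1)$ exactly when $(g-1)(\Nsf-\Asf-\Asf/g)\geq0$. This chord is the first YMA segment. Hence, for $\Nsf\geq3\Asf/2$, no linear RWP improves on uncoded placement.
\end{rem}

\subsection{Arbitrary RWP}
\begin{thm}[Converse for arbitrary RWP]
\label{thm:gen}
Let $2\leq\Nsf\leq\Asf$. For every integer $g\geq1$, every RWP scheme, linear or not, satisfies
\begin{equation}
\tbinom{g+2}{2}(\Nsf-\Rsf)\leq\Big(\Nsf\tbinom{g+1}{2}+1\Big)\Msf+\frac{\binom\Nsf2+g\Nsf}{\Asf}.
\label{eq:gen}
\end{equation}
Consequently:
\\
(I) for $\Nsf/2\leq\Asf\Msf\leq\Nsf$, GV is RWP optimal, that is,
\[
\Rrow(\Msf)=\Nsf-\frac{\Nsf+1}{3}\Big(\Msf+\frac{\Nsf}{2\Asf}\Big);
\]
(II) for $0\leq\Asf\Msf\leq\Nsf$,
\[
\Rbar(\Msf)-\frac{2\Nsf}{25\Asf}\leq\Rrow(\Msf)\leq\Rbar(\Msf).
\]
\end{thm}
{\it Proof Sketch:}
Without linearity the identity for $Z_\ast$ fails. We instead reveal side information in rounds, and charge the remaining entropy of the caches to the subfiles $F_{n,k}$ with $n\leq k$. In the first round the conditional entropies of $\phi$ cancel between consecutive rows, which has the same effect as the virtual cache. Each later round costs at most $\Nsf/\Asf$.
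\hfill$\square$

For $\Nsf=3$, part (I) begins where~\eqref{eq:old} stops being tight, which gives the whole tradeoff.

\begin{cor}[Three files]
\label{cor:N3}
For every $\Asf\geq3$ and $\Msf\in[0,3/\Asf]$,
\[
\Rsf^\star_{{\rm row}(\Asf,3)}(\Msf)=\max\Big\{3-3\Msf,\,3-\tfrac1\Asf-2\Msf,\,3-\tfrac2\Asf-\tfrac43\Msf\Big\}.
\]
\end{cor}

\begin{rem}
The Reed--Solomon embedding changes neither memory nor load~\cite[Corollary~5]{T26a}. Theorems~\ref{thm:lin} and~\ref{thm:gen} therefore hold verbatim, for every $\Ksf\geq\Asf$, for the hotplug schemes obtained by embedding linear and arbitrary RWP schemes, respectively.
\end{rem}

\subsection{Common-row placement for hotplug}
\begin{thm}[Embedding with a common row]
\label{thm:embed}
If a classical scheme for $\Asf$ users with common-row placement achieves $(\Msf,\Rsf)$, then so does an $(\Asf,\Ksf,\Nsf)$ hotplug scheme, for every $\Ksf\geq\Asf$. If the classical scheme is linear, so is the hotplug scheme.
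\end{thm}
{\it Proof Sketch:}
Apply the encoding of~\cite{T26a} to rows $1,\ldots,\Asf$ and leave row $0$ unchanged.
\hfill$\square$

This extension is simple, but the next result shows that it reaches points that linear RWP cannot.

\begin{thm}[A common row beats linear RWP]
\label{thm:common}
Let $3\leq\Nsf\leq\Asf$ and $\Bsf=\Asf\Nsf(\Nsf-2)+1$. Over any finite field, a linear scheme with common-row placement achieves
\[
(\Msf_{\rm c},\Rsf_{\rm c})=\Big(\frac{\Nsf(\Nsf-1)}{\Bsf},\ \Nsf-\frac{\Nsf(\Nsf^2-\Nsf-1)}{\Bsf}\Big).
\]
This point is thus achievable in the hotplug model for every $\Ksf\geq\Asf$. It satisfies $\Msf_{\rm c}<\Nsf/\Asf$ and $\Rsf_{\rm c}<\Rlrow(\Msf_{\rm c})$.
\end{thm}
{\it Proof Sketch:}
The common row has one symbol per file. Each cache holds $\Nsf$ vectors of an $(\Nsf-1)$-dimensional space. Each vector is a sum to which every file contributes from its own hyperplane, and one common symbol shifts one of the hyperplanes.
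\hfill$\square$

\subsection{Optimality among all linear hotplug schemes}
\begin{thm}[Linear optimality for $\Nsf=\Asf$]
\label{thm:opt}
For $\Ksf\geq\Nsf\geq3$ and $0\leq\Msf\leq\frac{\Nsf}{\Nsf^2-\Nsf-1}$,
\begin{multline*}
\Rsf^\star_{{\rm lin}(\Nsf,\Ksf,\Nsf)}(\Msf)=\max\Big\{\Nsf-\Nsf\Msf,\ \Nsf-\tfrac1\Nsf-(\Nsf-1)\Msf,\\
\Nsf-\tfrac1{\Nsf-1}-\big(\Nsf-1-\tfrac1\Nsf\big)\Msf\Big\}.
\end{multline*}
\end{thm}
{\it Proof Sketch:}
Transposing a linear scheme exchanges users with files and cache size with file size, much as transposition reverses a linear network code~\cite{KEHM}. This turns the large-memory bound~\eqref{eq:KRJ} into the third term. Theorem~\ref{thm:common} meets it.
\hfill$\square$

The first two segments in Theorem~\ref{thm:opt} were known. For $\Nsf=3$, the third is the computer-aided bound $10\Msf+6\Rsf\geq15$ of~\cite{CX}. The placement in Theorem~\ref{thm:common} was obtained by transposing the distinct-demand scheme of~\cite{KRJ}; we then extended it to all demands and to $\Asf>\Nsf$.

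\begin{cor}[Three files and three active users]
\label{cor:33}
For every $\Ksf\geq3$, $\Rsf^\star_{{\rm lin}(3,\Ksf,3)}=\Rsf^\star_{{\rm lin}(3,3,3)}$ on $[0,3]$, with corner points~\eqref{eq:CX}.
\end{cor}

\section{Examples}
\paragraph{Case $\Nsf=3$}
For $\Asf=3$, Theorem~\ref{thm:common} gives $(\frac35,\frac32)$ with ten symbols per file. The placement that Cao and Xu found by search~\cite[Table~II]{CX} also has a common row after a change of basis. In each file $(a_1,\ldots,a_{10})$, replace $a_3,a_6,a_9$ by $a_3+a_4$, $a_6+a_7$, $a_9+a_1$, and take $a_{10}$ as row $0$.

For $\Asf=4$, Corollary~\ref{cor:N3} gives the RWP optimum $\frac{11}{6}$ at $\Msf=\frac12$, where~\eqref{eq:old} gives $\frac74$. At $\Msf=\frac6{13}$ a common row achieves $\frac{48}{26}$, whereas every RWP scheme, even a nonlinear one, needs $\frac{49}{26}$.

\paragraph{Case $\Nsf=\Asf\geq4$}
For $\Nsf=\Asf=4$, the optimal linear hotplug tradeoff starts with the points $(0,4)$, $(\frac14,3)$, $(\frac13,\frac{11}4)$ and $(\frac4{11},\frac83)$, for every $\Ksf\geq4$. The nonlinear RWP tradeoff was open on $(\frac13,1)$ and is now open only on $(\frac13,\frac12)$. For $\Nsf=\Asf=100$ and $\Msf=\frac12$, the bound~\eqref{eq:old} is $62.25$, while Theorem~\ref{thm:gen} gives the exact RWP load $66\frac13$.

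\section{Conclusions}
The tradeoff under linear RWP is governed by the exact-repair bound for $\rsf+1$ nodes, and is now known for all parameters. For $2\leq\Nsf\leq\Asf$, nonlinear RWP saves at most $2/25$ of a file over GV, and saves nothing outside $\frac{\Nsf}{\Nsf-1}<\Asf\Msf<\frac\Nsf2$. A common row gives a strict gain over linear RWP for $3\leq\Nsf\leq\Asf$, at no cost in the hotplug model. Three questions remain open: the nonlinear RWP tradeoff on the interval above, the nonlinear RWP tradeoff for general $\Nsf>\Asf$, and whether the unrestricted hotplug load can depend on $\Ksf$.

\appendix

\subsection{Three Lemmas}
The first lemma uses conditionally independent copies, a device due to Zhang and Yeung~\cite{ZY}.

\begin{lem}
\label{lem:peel}
Let $W_1,\ldots,W_n,T_0$ be finite random variables and let $g\geq1$. On an enlarged probability space there are $T_1,\ldots,T_{g+1}$, with each $T_{i+1}$ determining $T_i$, such that:
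\\
(a) for $0\leq i\leq g$, $j\in[n]$ and every function $S$ of $(W_j,T_0)$,
\[
H(S|T_{i+1})\leq H(S|T_i,W_{>j});
\]
(b) the entropies $E_i:=H(W_{[n]}|T_i)$ satisfy
\[
\sum_{i=0}^gE_i\geq\tbinom{g+2}{2}E_0-\tbinom{g+1}{2}\sum_{j}H(W_j|T_0).
\]
\end{lem}
\begin{proof}
Given all variables defined so far, draw $U_1,\ldots,U_n$ independently, with $U_j$ following the conditional law of $W_{>j}$ given $(W_j,T_i)$. Set $T_{i+1}:=(T_i,U_{[n]})$. The triples $(U_j,W_j,T_i)$ and $(W_{>j},W_j,T_i)$ have the same law. Hence $H(S|T_{i+1})\leq H(S|T_i,U_j)=H(S|T_i,W_{>j})$, which is (a).

Let $\rho_i:=\sum_jH(W_j|T_i)-E_i=\sum_jI(W_j;W_{>j}|T_i)$. By construction,
\begin{align*}
E_i-E_{i+1}&=H(U_{[n]}|T_i)-\sum_jH(U_j|W_j,T_i)\\
&\leq\sum_jI(U_j;W_j|T_i)=\rho_i.
\end{align*}
By (a) with $S=W_j$ and the chain rule, $\sum_jH(W_j|T_{i+1})\leq E_i$. Thus $\rho_{i+1}\leq E_i-E_{i+1}\leq\rho_i$, and so $E_i\geq E_0-i\rho_0$. Summing over $i=0,\ldots,g$ gives (b).
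\end{proof}

\begin{lem}[One-sided repair]
\label{lem:repair}
In the setting of Lemma~\ref{lem:peel}, let $S_{j,k}$ be a function of $(W_j,T_0)$ for $1\leq j<k\leq n$. Suppose that each $W_k$ is a function of $(S_{<k,k},W_{>k},T_0)$. If $H(W_j)\leq\alpha$ and $H(S_{j,k})\leq\beta$ for all indices, then~\eqref{eq:regen} holds with $E=H(W_{[n]}|T_0)$, for every $g\geq1$.
\end{lem}
\begin{proof}
We have $H(W_k|T_i,W_{>k})=I(W_k;S_{<k,k}|T_i,W_{>k})$. Expand this by the chain rule in the order $j=k-1,\ldots,1$. In the term for $S_{j,k}$, both $W_k$ and the conditioning variables are functions of $(T_i,W_{>j})$. That term is therefore at most $H(S_{j,k}|T_i)-H(S_{j,k}|T_i,W_{>j})$. Summing over $j$ and $k$ and using Lemma~\ref{lem:peel}(a),
\[
E_i\leq\sum_{j<k}\big[H(S_{j,k}|T_i)-H(S_{j,k}|T_{i+1})\big].
\]
The sum over $i$ telescopes, so $\sum_{i=0}^gE_i\leq\binom n2\beta$. Now apply Lemma~\ref{lem:peel}(b).
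\end{proof}

\begin{lem}[Coset delivery]
\label{lem:coset}
Let $\Dc$ be the set of requested files, and suppose that user $k$ knows a linear function $\lambda_k(F_\Dc)$. Let $\Cc$ be a subspace of values of $F_\Dc$ on which, for every $k$, $\lambda_k$ determines file $d_k$. Then $|\Dc|\Bsf-\dim\Cc$ linear combinations satisfy all users.
\end{lem}
\begin{proof}
Broadcast the coset $F_\Dc+\Cc$, and let $f$ be a fixed representative of it. User $k$ computes $\lambda_k(F_\Dc-f)$. Since $F_\Dc-f\in\Cc$, this gives $F_{d_k}-f_{d_k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}: Converse}
Write $Z_k=\sum_n\phi_n(F_{n,k})$ with $\phi_n$ linear. Let $\Lc_n$ be the image of $\phi_n$ and $\Lc:=\sum_n\Lc_n$. Since $Z_k$ is uniform on $\Lc$, we have $\dim\Lc\leq\Msf\Bsf$.

\emph{Choice of the demand.} Select $\Nsf-\rsf$ files one at a time, each time taking a file whose $\Lc_n$ adds the most dimensions to the span of those already selected. Call the final span $\Lc'$; it is $\{0\}$ if $\Nsf=\rsf$. Label the other files $1,\ldots,\rsf$. Let user $k\in[\rsf]$ request $F_k$, and let any further user request $F_1$. Let $\bar\phi_n$ be $\phi_n$ followed by the quotient map $\Lc\to\Lc/\Lc'$, and set
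\[
\alpha:=\frac{\dim(\Lc/\Lc')}{\Bsf},\quad
\beta:=\max_{n\in[\rsf]}\frac{\operatorname{rank}\bar\phi_n}{\Bsf},\quad
\gamma:=\frac{\dim\Lc'}{\Bsf}.
\]
A file attaining the maximum in $\beta$ was available at every selection step, so each step added at least $\beta\Bsf$ dimensions. Hence
\begin{equation}
\alpha+(\Nsf-\rsf)\beta\leq\Msf,\qquad\beta\leq\tfrac1\Asf,\qquad\beta\leq\alpha\leq\rsf\beta.
\label{eq:ab}
\end{equation}

\emph{The nodes.} Fix a linear projection $\pi$ of $\Lc$ onto $\Lc'$. Define
\begin{align*}
T_0&:=(X,\pi Z_1,\ldots,\pi Z_\rsf),\\
W_k&:=Z_k+\Lc'=\textstyle\sum_{n\in[\rsf]}\bar\phi_n(F_{n,k}),\quad k\in[\rsf],\\
W_{\rsf+1}&:=\textstyle\sum_{n\in[\rsf]}\bar\phi_n(F_{n,n}).
\end{align*}
Each $W_k$ has entropy at most $\alpha$. For $k\in[\rsf]$, the pair $(W_k,T_0)$ determines $(Z_k,X)$, and hence $F_k$. Given $F_{[\rsf]}$, the caches $Z_1,\ldots,Z_\rsf$ are independent and uniform on cosets of $\Lc'$, because they depend on different rows. Therefore
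\begin{align*}
H(W_{[\rsf+1]}|T_0)&\geq H(F_{[\rsf]},Z_{[\rsf]})-H(T_0)\\
&\geq(\rsf+\rsf\gamma)-(\Rsf+\rsf\gamma)=\rsf-\Rsf.
\end{align*}

\emph{The repair messages.} For $j\in[\rsf]$ and $k\in[\rsf]\setminus\{j\}$, let
\[
S_{j,k}:=\bar\phi_j(F_{j,k}-F_{j,j}),\qquad S_{j,\rsf+1}:=\bar\phi_j(F_{j,j}).
\]
These are functions of $F_j$, hence of $(W_j,T_0)$, and they have entropy at most $\beta$. Moreover,
\[
W_{\rsf+1}=\sum_{j\in[\rsf]}S_{j,\rsf+1},\qquad
W_k=W_{\rsf+1}+\sum_{j\in[\rsf]\setminus\{k\}}S_{j,k}.
\]
In the second identity, $W_{\rsf+1}$ and the terms with $j>k$ are functions of $(W_{>k},T_0)$. Lemma~\ref{lem:repair} thus applies with $n=\rsf+1$. For all $g\geq1$ it gives
\begin{equation}
\rsf-\Rsf\leq\frac{\rsf+1}{g+2}\Big(g\alpha+\frac{\rsf\beta}{g+1}\Big).
\label{eq:key}
\end{equation}

\emph{Comparison with $\Rbar$.} If $\beta=0$, then $\alpha=0$ and $\Rsf\geq\rsf\geq\Rbar(\Msf)$. Otherwise take $g:=\lfloor\rsf\beta/\alpha\rfloor$, which lies in $[\rsf]$ by~\eqref{eq:ab}. Write
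\[
\alpha=\rsf\beta\Big(\frac\theta g+\frac{1-\theta}{g+1}\Big),\quad\theta\in[0,1].
\]
If $g=\rsf$, then $\alpha=\beta$ and $\theta=1$. Now~\eqref{eq:key} reads
\[
\rsf-\Rsf\leq\rsf(\rsf+1)\beta\Big(\frac\theta{g+1}+\frac{1-\theta}{g+2}\Big).
\]
Form the convex combination of $(\Msf_g,\Rsf_g)$, $(\Msf_{g+1},\Rsf_{g+1})$ and $(0,\rsf)$ with weights $\Asf\beta\theta$, $\Asf\beta(1-\theta)$ and $1-\Asf\beta$; the middle point is absent when $g=\rsf$. Its memory is $\alpha+(\Nsf-\rsf)\beta\leq\Msf$, and by the last inequality its load is at most $\Rsf$. Since $\Rbar$ is non-increasing, $\Rsf\geq\Rbar(\Msf)$.

\subsection{Proof of Theorem~\ref{thm:lin}: Achievability}
Memory sharing preserves linear RWP, so it suffices to achieve~\eqref{eq:points} for each $g\in[\rsf]$. For $\Nsf\leq\Asf$ this is due to~\cite{GV}. The construction below covers all $\Nsf$; it combines the sums cached in~\cite{GV} with the parity relations of determinant codes~\cite{EM}.

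\emph{Placement.} For $\qsf\geq\Nsf$, choose $\vv_1,\ldots,\vv_\Nsf\in V:=\FF_\qsf^{\rsf-1}$ such that any $\rsf-1$ of them form a basis. Let $\Bsf=\Asf\binom{\rsf-1}{g-1}$, and regard each $F_{n,k}$ as an alternating $(g-1)$-linear form on $V$ (a scalar if $g=1$). For $\Sc=\{n_1<\cdots<n_g\}\subseteq[\Nsf]$ put
\[
F_{n_i,k,\Sc}:=(-1)^iF_{n_i,k}(\vv_{n_1},\ldots,\widehat{\vv_{n_i}},\ldots,\vv_{n_g}),
\]
where the hat marks an omitted argument. User $k$ stores a basis of the linear combinations $\sigma_{k,\Sc}:=\sum_{n\in\Sc}F_{n,k,\Sc}$.

To bound the size of this basis, consider the linear maps $\Omega$ from $V$ to alternating $(g-1)$-forms for which
\[
\sum_{i\in[g]}(-1)^i\,\Omega(\uv_i)(\uv_1,\ldots,\widehat{\uv_i},\ldots,\uv_g)=0
\]
for all $\uv_1,\ldots,\uv_g\in V$. For any $\Omega$, the left side is an alternating $g$-form. These maps therefore form a space of dimension at least $(\rsf-1)\binom{\rsf-1}{g-1}-\binom{\rsf-1}{g}$. Each gives a different row $F_{n,k}=\Omega(\vv_n)$, $n\in[\Nsf]$, on which all $\sigma_{k,\Sc}$ vanish. So the number of cached symbols is at most
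\[
(\Nsf-\rsf+1)\tbinom{\rsf-1}{g-1}+\tbinom{\rsf-1}{g}=(\Nsf-\rsf)\tbinom{\rsf-1}{g-1}+\tbinom\rsf g=\Msf_g\Bsf.
\]

\emph{Delivery.} Let $\Dc$ be the set of requested files, let $e:=|\Dc|$, and fix $\Dc'\supseteq\Dc$ with $|\Dc'|=\rsf$. For $n\in\Dc$, the symbols $F_{n,k,\Sc}$ with $n\in\Sc\subseteq\Dc'$ are coordinates of $F_{n,k}$, because $(\vv_m:m\in\Dc'\setminus\{n\})$ is a basis of $V$.

We parametrize a subspace $\Cc$. Take a free symbol $y_{n,\Sc}$ for each $g$-set $\Sc\subseteq\Dc$ and $n\in\Sc$. For each $(g+1)$-set $\Tc\subseteq\Dc$, take symbols $x_{n,\Tc}$, $n\in\Tc$, that sum to zero. Set
\[
F_{n,k,\Sc}=\begin{cases}
y_{n,\Sc},&\Sc\subseteq\Dc,\ n=d_k,\\
x_{n,\Sc\cup\{d_k\}},&\Sc\subseteq\Dc\setminus\{d_k\},\\
0,&\text{otherwise}.
\end{cases}
\]
For $\Sc\subseteq\Dc$, the sum $\sigma_{k,\Sc}$ depends on $F_\Dc$ only. On $\Cc$ it equals $y_{d_k,\Sc}$ if $d_k\in\Sc$, and $-x_{d_k,\Sc\cup\{d_k\}}$ otherwise. So these sums reveal all parameters with first index $d_k$, which determine file $d_k$. In particular the parametrization is injective, and $\dim\Cc=g\binom eg+g\binom e{g+1}=g\binom{e+1}{g+1}$.

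By Lemma~\ref{lem:coset}, the load is $e-g\binom{e+1}{g+1}/\Bsf$. Its increment from $e-1$ to $e$ is $1-e\binom{e-1}{g-1}/\Bsf\geq0$. The worst case is therefore $e=\rsf$, where the load is $\Rsf_g$.

\subsection{Proof of Theorem~\ref{thm:gen}}
Let user $k\in[\Nsf]$ request $F_k$, and let any further user request $F_1$. Apply Lemma~\ref{lem:peel} with $W_k=Z_k$, $k\in[\Nsf]$, and $T_0=X$. Since $F_j$ is a function of $(W_j,T_0)$, we have $E_0\geq\Nsf-\Rsf$, and
\begin{equation}
\sum_{i=0}^gE_i\geq\tbinom{g+2}2(\Nsf-\Rsf)-\tbinom{g+1}2\Nsf\Msf.
\label{eq:lower}
\end{equation}

We now bound the same sum from above. All indices $j,k$ range over $[\Nsf]$. The pair $(T_i,W_{>k})$ determines $F_{>k}$, so the chain rule gives
\begin{equation}
E_i\leq\sum_kH(Z_k|T_i,F_{>k,k}).
\label{eq:Ei}
\end{equation}
Let $P_i:=\sum_{j<k}H(F_{j,k}|T_i)$. For $j<k$, the pair $(T_i,W_{>j})$ determines $Z_k$ and $F_{>j,k}$. By Lemma~\ref{lem:peel}(a) and the chain rule,
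\begin{align}
P_{i+1}&\leq\sum_{j<k}H(F_{j,k}|T_i,Z_k,F_{>j,k})\notag\\
&=\sum_kH(F_{<k,k}|T_i,Z_k,F_{\geq k,k}).
\label{eq:Pi}
\end{align}

\emph{Round $i=0$.} The quantity $\eta_m:=H(Z_k|F_{>m,k})$ does not depend on $k$, because all users apply the same $\phi$ to identically distributed rows. Also $\eta_0=0$, $\eta_\Nsf\leq\Msf$, and
\[
H(F_{<k,k}|Z_k,F_{\geq k,k})=\tfrac{k-1}\Asf-\eta_{k-1}.
\]
Dropping $T_0$ from~\eqref{eq:Ei} and~\eqref{eq:Pi} and adding them,
\begin{equation}
E_0+P_1\leq\sum_k\Big(\eta_k-\eta_{k-1}+\tfrac{k-1}\Asf\Big)\leq\Msf+\tfrac1\Asf\tbinom\Nsf2.
\label{eq:round0}
\end{equation}

\emph{Rounds $i\in[g]$.} Adding $F_{k,k}$ to the conditioning in~\eqref{eq:Ei} lowers each term by at most $1/\Asf$. Together with~\eqref{eq:Pi}, and since $Z_k$ is a function of row $k$,
\begin{align}
E_i+P_{i+1}&\leq\tfrac\Nsf\Asf+\sum_kH(Z_k,F_{<k,k}|T_i,F_{\geq k,k})\notag\\
&=\tfrac\Nsf\Asf+\sum_kH(F_{<k,k}|T_i,F_{\geq k,k})\leq\tfrac\Nsf\Asf+P_i.
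\label{eq:roundi}
\end{align}
Add~\eqref{eq:round0} and~\eqref{eq:roundi} for all $i\in[g]$, and use $P_{g+1}\geq0$. This gives $\sum_{i=0}^gE_i\leq\Msf+(\binom\Nsf2+g\Nsf)/\Asf$, which with~\eqref{eq:lower} proves~\eqref{eq:gen}.

(I): For $g=1$,~\eqref{eq:gen} is $\Rsf\geq\ell_1(\Msf)$. GV attains $\ell_1$ on $[\Msf_2,\Msf_1]=[\frac\Nsf{2\Asf},\frac\Nsf\Asf]$.

(II): On $[0,\frac1\Asf]$ the bound~\eqref{eq:old} is tight. Let $\Msf\in[\Msf_{g+1},\Msf_g]$ with $g\in[\Nsf-1]$. The right side of~\eqref{eq:gen} exceeds that of~\eqref{eq:ell} by
\[
(g-1)\Big(\frac\Nsf\Asf-\frac{g+2}2\Msf\Big)\leq\frac\Nsf\Asf\cdot\frac{g(g-1)}{2(g+1)},
\]
where we used $\Msf\geq\frac{\Nsf}{\Asf(g+1)}$. Hence
\[
\Rbar(\Msf)-\Rsf\leq\frac\Nsf\Asf\cdot\frac{g(g-1)}{(g+1)^2(g+2)}\leq\frac{2\Nsf}{25\Asf}.
\]
The last step is equivalent to $(g-4)(2g^2-9g-1)\geq0$, which holds for every positive integer $g$.

\subsection{Proof of Theorem~\ref{thm:embed}}
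We follow the proof of~\cite[Theorem~2]{T26a}. By running copies of the scheme in parallel, view the rows as vectors over an extension field with at least $\Ksf$ elements. Choose Vandermonde vectors $\gv_1,\ldots,\gv_\Ksf$ of length $\Asf$, any $\Asf$ of which are independent. Let $\tilde F_{n,k}:=\sum_{a\in[\Asf]}g_{k,a}F_{n,a}$, and let user $k\in[\Ksf]$ store
\[
\phi(F_{1,0},\ldots,F_{\Nsf,0},\tilde F_{1,k},\ldots,\tilde F_{\Nsf,k}).
\]
If the users $i_1,\ldots,i_\Asf$ are active, put $F'_n:=(F_{n,0},\tilde F_{n,i_1},\ldots,\tilde F_{n,i_\Asf})$. The map $F_n\mapsto F'_n$ is a bijection, so the $F'_n$ are independent and uniform. User $i_a$ holds the cache of classical user $a$ for this library. The classical delivery therefore lets it decode its requested $F'_n$, and hence $F_n$. All the maps added here are linear over the original field.

\subsection{Proof of Theorem~\ref{thm:common}}
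\emph{Placement.} Let $\Lc:=\{z\in\FF_\qsf^\Nsf:\sum_iz_i=0\}$ and $\Lc_n:=\{z\in\Lc:z_n=0\}$, of dimensions $\Nsf-1$ and $\Nsf-2$. The common row of file $n$ is one symbol $c_n$. Its row $k\in[\Asf]$ consists of vectors $F^s_{n,k}\in\Lc_n$, $s\in[\Nsf]$. A file thus has $\Bsf$ symbols. For each $s$, fix $\uv_s\in\Lc$ with $s$-th coordinate $1$. User $k$ stores
\[
Z^s_k:=c_s\uv_s+\sum_{n\in[\Nsf]}F^s_{n,k}\in\Lc,\quad s\in[\Nsf],
\]
which is $\Nsf(\Nsf-1)$ symbols. We call $(c_s,(F^s_{n,k})_{n,k})$ \emph{component} $s$ of the library. The subspaces $\Cc$ below are direct sums over the components.

\emph{All files are requested.} Fix $s$. Write $G_{n,k}:=F^s_{n,k}$ for $n\neq s$ and $G_{s,k}:=F^s_{s,k}+c_s\uv_s$, so that $Z^s_k=\sum_nG_{n,k}$. A value of component $s$ is the same as a choice of $G_{n,k}\in\Lc_n$ for $n\neq s$, and of vectors $G_{s,k}\in\Lc$ whose $s$-th coordinate does not depend on $k$.

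For $x\in\Lc$ and $y_n\in\Lc_n$, $n\in[\Nsf]$, set
\[
G_{n,k}=\begin{cases}
x_n(\ev_s-\ev_{d_k}),&n\neq d_k,\\
y_n,&n=d_k\neq s,\\
y_s+x_s\uv_s,&n=d_k=s.
\end{cases}
\]
This is a valid value of the component, with $c_s=x_s$. The part belonging to file $n$ depends only on $(x_n,y_n)$. Since $\sum_nx_n=0$, a user with demand $d$ sees
\[
Z^s_k=\begin{cases}y_d+x_d(\ev_d-\ev_s),&d\neq s,\\ y_s+x_s\uv_s,&d=s.\end{cases}
\]
In both cases the $d$-th coordinate gives $x_d$, and then $y_d$ follows. So the cache determines the requested part. Since every file is requested, the parametrization is also injective. Each component contributes $\Nsf-1+\Nsf(\Nsf-2)=\Nsf^2-\Nsf-1$ dimensions to $\Cc$. By Lemma~\ref{lem:coset}, $\Nsf\Bsf-\Nsf(\Nsf^2-\Nsf-1)=\Rsf_{\rm c}\Bsf$ symbols suffice.

For the other demands we use that $\Asf\geq\Nsf$ implies
\begin{equation}
\Bsf\geq\Nsf^3-2\Nsf^2+1=(\Nsf-1)(\Nsf^2-\Nsf-1).
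\label{eq:Bbig}
\end{equation}

\emph{Exactly one file $m$ is not requested.} The server first sends $c_m$. File $m$ contributes to the $m$-th coordinate of $Z_k^s$ only through $c_m$, so after subtracting it this coordinate is a linear function of the requested files. For $n\neq m$, choose $\mathbf{w}_n\in\Lc_n$ with $m$-th coordinate $1$, which is possible as $\Nsf\geq3$. Define $\Cc$ by $c_n=0$ and, for free symbols $t^s_n$ with $n\neq m$,
\[
F^s_{n,k}=t^s_n\mathbf{w}_n\ \text{ if }d_k=n,\qquad F^s_{n,k}=0\ \text{ otherwise}.
\]
On $\Cc$, user $k$ reads $t^s_{d_k}$ from that coordinate, for every $s$, and so knows its file. As $\dim\Cc=\Nsf(\Nsf-1)$, the server sends $(\Nsf-1)\Bsf-\Nsf(\Nsf-1)+1$ symbols in all. This equals $\Rsf_{\rm c}\Bsf-(\Bsf-(\Nsf^3-2\Nsf^2+1))$, which is at most $\Rsf_{\rm c}\Bsf$ by~\eqref{eq:Bbig}.

\emph{At most $\Nsf-2$ files are requested.} The server sends them uncoded. By~\eqref{eq:Bbig}, $\Rsf_{\rm c}\geq\Nsf-\frac\Nsf{\Nsf-1}>\Nsf-2$.

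\emph{Comparison with linear RWP.} Since $\Nsf-1\leq\Nsf(\Nsf-2)$, we have $\Msf_{\rm c}<\Nsf/\Asf$. Substituting in~\eqref{eq:ell} with $g=\Nsf-2$,
\begin{align*}
&(\Nsf-1)\Bsf\,\big(\ell_{\Nsf-2}(\Msf_{\rm c})-\Rsf_{\rm c}\big)\\
&\quad=(\Nsf^4-2\Nsf^3+\Nsf)-(\Nsf-2)(\Nsf^3+1)-\tfrac{\Nsf+1}\Asf\\
&\quad=2-\tfrac{\Nsf+1}\Asf>0.
\end{align*}
By convexity $\Rbar\geq\ell_{\Nsf-2}$ on $[0,\Nsf/\Asf]$. Theorem~\ref{thm:lin} now gives $\Rsf_{\rm c}<\Rlrow(\Msf_{\rm c})$.

\subsection{Proof of Theorem~\ref{thm:opt}}
\emph{Achievability.} By GV and Theorems~\ref{thm:embed} and~\ref{thm:common}, linear hotplug schemes over a common field achieve $(0,\Nsf)$ and
\[
\big(\tfrac1\Nsf,\Nsf-1\big),\ \big(\tfrac1{\Nsf-1},\Nsf-1-\tfrac1\Nsf\big),\ \big(\tfrac\Nsf{\Nsf^2-\Nsf-1},\Nsf-\tfrac\Nsf{\Nsf-1}\big).
\]
The three lines in the statement join consecutive points of this list, so memory sharing attains them.

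\emph{Converse.} The first two bounds are recalled in Section~\ref{sec:known}. For the third, fix $\Nsf$ active users of a linear scheme and let $m:=\lfloor\Msf\Bsf\rfloor$. If $m=0$, then $\Rsf\geq\Nsf$ and the bound holds. Otherwise write the caches as $Z=\Pm F$, where $F\in\FF_\qsf^{\Nsf\Bsf}$ stacks the files and $Z\in\FF_\qsf^{\Nsf m}$ stacks the caches.

Let the demand $(d_k)_k$ be a permutation of $[\Nsf]$. A linear function that is determined by linear functions is a linear combination of them. Hence there are $\Bsf\times m$ matrices $\Em_k$ such that $F_{d_k}-\Em_kZ_k$ is a linear function of $X$. Let $\Em$ be the block matrix with $\Em_k$ in position $(d_k,k)$ and zeros elsewhere. Then $(\Id-\Em\Pm)F$ is a function of $X$, so $\Id-\Em\Pm$ has nullity at least $(\Nsf-\Rsf)\Bsf$.

The matrix $\Pm$ maps the kernel of $\Id-\Em\Pm$ injectively into that of $\Id-\Pm\Em$. Transposing the latter matrix,
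\[
\operatorname{rank}(\Id-\Em^{\top}\Pm^{\top})\leq\Nsf m-(\Nsf-\Rsf)\Bsf.
\]

Now define a new classical system with $\Nsf$ files $F'_k\in\FF_\qsf^m$ and $\Nsf$ caches $Z'=\Pm^\top F'$ of $\Bsf$ symbols each. This placement does not depend on the demand. When user $d_k$ requests $F'_k$ for every $k$, the server sends $(\Id-\Em^\top\Pm^\top)F'$. Its $k$-th block is $F'_k-\Em_k^\top Z'_{d_k}$, so every user decodes. All demands with distinct requests arise in this way. The new system has memory at most $\Bsf/m$ and load at most $\Nsf-(\Nsf-\Rsf)\Bsf/m$. Applying~\eqref{eq:KRJ} to it and multiplying by $m/\Bsf$,
\[
\Nsf(\Nsf-1)(\Nsf-\Rsf)\leq\Nsf+(\Nsf-1)(\Nsf^2-\Nsf-1)\frac m\Bsf.
\]
Since $m/\Bsf\leq\Msf$, this is the third bound.

\subsection{Proof of Corollary~\ref{cor:33}}
The converse is~\cite[Theorem~1]{CX}, applied to three fixed users. For achievability, work over a field with $\qsf\geq\Ksf$. The first four points in~\eqref{eq:CX} are achieved in the proof of Theorem~\ref{thm:opt}. The point $(1,1)$ is the embedded GV point with $g=1$, and $(3,0)$ is trivial.

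The point $(2,\frac13)$ is due to~\cite{MT24}, and a linear scheme for it is as follows. Let $F_n\in\FF_\qsf^3$, and let user $k$ store every file modulo the line spanned by the Vandermonde vector $\gv_k$. In the basis formed by the vectors of the three active users, each of them lacks one coordinate of every file, and the other two know that coordinate. The server sends the sum of the three missing requested symbols. Memory sharing completes the proof.

\end{document}
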